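# Black-Box Coordinate Methods for Nonsmooth Linear Models: Polylogarithmically Many Passes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast coordinate methods for nonsmooth convex problems use partial derivatives of a smooth approximation of the objective. We study what can be done with only partial subgradients of the objective itself. Consider an average of Lipschitz convex losses of linear predictors on $\mathbb R^d$, plus a ridge term of modulus $\sigma$, as in Support Vector Machines and quantile regression. The data and the losses are hidden. Only bounds on the mean squares of the features, with sum $G^2$, are given. With $\kappa=G/\sqrt{\sigma\varepsilon}$, we show that $O((d+\kappa^3)\log^4\kappa)$ partial subgradients suffice for a randomized method to reach accuracy $\varepsilon$. For $d\ge\kappa^3$ this is $O(\log^4\kappa)$ passes over the coordinates, which is optimal up to the logarithmic factor. The subgradient method uses $O(\kappa^2)$ passes. In the same regime, max-type functions need $\tilde\Theta(\kappa)$ passes and general coordinate smoothable functions need $\tilde\Theta(\kappa^2)$. All bounds count oracle calls, in exact arithmetic, with queries allowed anywhere in $\mathbb R^d$.

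## 1 Introduction

We consider coordinate methods for minimizing $f=h+g$, where $h$ is a ridge term and $g$ is convex, nonsmooth and not separable. Deng, Ho and Rangarajan [DHR13] proposed running accelerated coordinate descent on smooth approximations of $g$, in order to improve on the black-box subgradient model. In their strongly convex bound, the nonsmooth term accounts for $O(\sqrt d\,\kappa)$ coordinate steps. For huge problems this is less than one pass over the $d$ coordinates, whereas the subgradient method makes about $\kappa^2$ passes. The gain relies on a stronger oracle, which differentiates the smoothed function.

Is that oracle necessary? The problem appears in [DHR13] at three levels of generality: an abstract definition of coordinate smoothability, the example of max-type functions, and applications to linear models. Their rate is the same for all three. We show that without the smoothing oracle the three levels have very different complexities.

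| Class of $g$ | Passes in the black-box model | Range |
|---|---|---|
| coordinate smoothable | $\tilde\Theta(\kappa^2)$ | $d\ge\kappa^2$ |
| max-type | $\tilde\Theta(\kappa)$ | $d\ge\kappa$ |
| linear models | between $1/4$ and $O(\log^4\kappa)$ | $d\ge\kappa^3$ |

Here $\kappa$ exceeds an absolute constant and the tilde hides powers of $\log\kappa$. The last row is our main result. For linear models in high dimension, the number of passes falls from polynomial to polylogarithmic in $1/\varepsilon$, with no access to a smoothing or to individual data points.

The method optimizes over a small random sample of coordinates and obtains a dual solution as a mixture of subgradients. Extending this solution to all coordinates would cost one pass per member of the mixture. We show that for linear models the mixture can be replaced by a *signed* combination of only $O(\log^2\kappa)$ subgradients, and that this combination can be found using the sampled coordinates alone.

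**Related Work:** The coordinate methods of [DHR13], [FR13], [ATFC17] build on Nesterov's smoothing [Nes05] and use the structure of $g$ explicitly. In the black-box model, the classical rate after $K$ full subgradients is $O(1/\sqrt K)$ [NY83]. Bullins et al. [BGMM26] recently obtained $\tilde O(1/K)$ in several mismatched geometries, and Gladin [Gla26] gave a cutting-plane method that adapts to unknown low-dimensional structure. Our Lemma 1 and the upper bound in the second row are results of this kind and play a supporting role. Zhang et al. [ZZQL26] proved that general Lipschitz functions require $\tilde\Omega(d\min\{d,\varepsilon^{-2}\})$ exact function values. Our lower bounds in the first two rows adapt their Gaussian instance and posterior-mean argument.

Solving a sketched problem and recovering the solution through its dual is the idea of dual random projection [ZMJ+13]; see also [PW16]. Those methods multiply the data matrix by an arbitrary dual vector, which our oracle cannot do. Our compression step replaces that operation. Its repeated rescaling of a residual has precedents in approximate Carathéodory theorems [MLVW17] and Kashin representations [LV10]. We also use accuracy certificates [NOR10] and recursive regularization [All18]. We know of no earlier bound of the form $\tilde O(d)+\mathrm{poly}(\kappa)$ for nonsmooth linear models in the black-box model.

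## 2 Algorithm and Convergence Analysis

Given $\sigma>0$ and $c\in\mathbb R^d$, we wish to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac\sigma2\|x-c\|^2+g(x).\tag{1}$$

The oracle has a fixed but arbitrary selection $s(x)\in\partial g(x)$. A *call* at $(x,i)$ returns $s_i(x)$ and $g(x)$, and a *pass* is $d$ calls. An $\varepsilon$-solution is a point with $f(x)\le\min f+\varepsilon$. Computation between calls is free and exact. The algorithm knows $\sigma,c,\varepsilon$ and numbers $\beta_1,\dots,\beta_d\ge0$. We put

$$G^2=\sum_i\beta_i,\qquad \kappa=\frac{G}{\sqrt{\sigma\varepsilon}}.$$

**Definition 1 (Three Classes of Nonsmooth Terms)** *A convex function $g:\mathbb R^d\to\mathbb R$ is*

1. *coordinate smoothable if, for every $\mu>0$, there is a differentiable convex $g_\mu$ with $g\le g_\mu\le g+\mu/2$ whose $i$-th partial derivative is $(\beta_i/\mu)$-Lipschitz along coordinate $i$;*
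2. *max-type if $g(x)=\Phi(Ax)$, where $\Phi$ is convex and 1-Lipschitz on a Euclidean space and $\|Ae_i\|^2\le\beta_i$;*
3. *a linear model if $g(x)=\frac1n\sum_{j=1}^n\phi_j(\langle a_j,x\rangle)$, where each $\phi_j:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz and $\frac1n\sum_ja_{ji}^2\le\beta_i$.*

The first class is the notion of [DHR13] with scalar blocks and $\delta=1/2$. We omit their requirement of monotonicity in $\mu$, which our hard instances satisfy anyway. The second class consists of the functions $\max_{\|u\|\le1}\{\langle Ax,u\rangle-\Phi^*(u)\}$. It contains the third, and Nesterov's smoothing places it inside the first. The algorithm is not told $g_\mu,\Phi,A,n,\phi_j$ or $a_j$.

**An Example:** The hinge loss $\phi_j(r)=(1-b_jr)_+$, with $b_j=\pm1$, and the quantile loss give linear models. If every feature has mean square at most $1/d$, then $G=1$, whatever $n$ and $d$ are.

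For a linear model, we give $\mathbb R^n$ the inner product $\langle u,v\rangle=\frac1n\sum_ju_jv_j$, so that $\|u\|\le\|u\|_\infty$. Let $(Ax)_j=\langle a_j,x\rangle$, with adjoint $A^*u=\frac1n\sum_ju_ja_j$. By the sum rule for subdifferentials, we can fix vectors $u(x)$ such that

$$s(x)=A^*u(x),\qquad u_j(x)\in\partial\phi_j(\langle a_j,x\rangle)\subseteq[-1,1].$$

In all upper bounds we divide $f$ by $G$, so that $G=1$ and $\|A\|_F\le1$. This leaves $\kappa$ unchanged.

**Optimization Algorithm:** Set

$$\eta=\frac1{61\kappa},\qquad \ell=\lceil\log_2(4/\eta)\rceil,\qquad\theta=\frac1{256},\qquad m=\lceil C_0\eta^{-2}\ln(1/\eta)\rceil,$$

where $C_0$ is a large absolute constant. Draw $i_1,\dots,i_m$ independently with $\Pr(i_k=i)=\beta_i$. Let $S$ be the $d\times m$ matrix with columns $e_{i_k}/\sqrt{m\beta_{i_k}}$, and let $B=AS$. Then $\|B\|_F\le1$ for every draw.

The algorithm never sees a vector in $\mathbb R^n$. It stores a combination $u=\sum_k\lambda_ku(x_k)$ as the list of pairs $(\lambda_k,x_k)$. Computing $A^*u$ costs $d$ calls per point of the list, and computing $B^*u=S^\top A^*u$ costs $m$ calls per point.

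The inner routine is the *centroid procedure* with radius $R$ and horizon $K$. Let $\gamma=N(0,\frac{5R^2}{K}I)$ and let $C_1$ be the whole space. For $t=1,\dots,K$, the procedure takes the centroid $y_t$ of $\gamma$ restricted to $C_t$, receives a vector $s_t$, and sets $C_{t+1}=C_t\cap\{y:\langle s_t,y-y_t\rangle\le0\}$. It returns probability weights $\lambda$ that minimize

$$\operatorname{res}(\lambda)=\max_{\|y\|\le R}\sum_t\lambda_t\langle s_t,y_t-y\rangle.$$

---

**Algorithm 1: Sample, Compress and Lift**

**Input:** $\beta,\sigma,c,\varepsilon$. Draw $S$.

**for** phase $=0,1,\dots,\ell$ **do**

- Set $\hat u=0$, $x=c$ and $\rho=2$.
- **while** $\rho\ge60\eta$ **do**
  1. *(Solve on the sample.)* Let $\Pi$ be the projection onto the ball of radius $2\rho$ about $0\in\mathbb R^m$. Run the centroid procedure with $R=2\rho$, the horizon given in Lemma 4, and
  $$x_t=x+Sy_t/\sigma,\qquad s_t=B^*(u(x_t)-\hat u)+\Pi y_t.$$
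  Put $\bar u=\sum_t\lambda_tu(x_t)$.
  2. *(Compress.)* Replace $\hat u$ by the short combination that Lemma 3 produces from $\bar u$.
  3. *(Lift.)* Set $x=c-A^*\hat u/\sigma$ and $\rho\leftarrow\rho/2$.
- Set $c\leftarrow(c+x)/2$ and $\sigma\leftarrow2\sigma$.

**output:** $x$

---

**Theorem 1** *Let $g$ be a linear model and let $\kappa\ge2$. Algorithm 1 makes $O((d+\kappa^3)\log^4\kappa)$ calls, ignores the function values, and returns an $\varepsilon$-solution of (1) with probability at least $1-1/(61\kappa)$. The implied constant is absolute.*

The next theorem shows that this bound is nearly optimal for $d\ge\kappa^3$ and does not extend to the larger classes. The *complexity* of a class is the least number of calls with which a randomized algorithm finds an $\varepsilon$-solution with probability at least $2/3$ on every instance with the given $d,G,\sigma,\varepsilon$.

**Theorem 2** *Let $\kappa$ exceed a sufficiently large absolute constant.*

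*(a) If $d\ge\kappa^2$, coordinate smoothable functions have complexity $\Omega(d\kappa^2/\log^3\kappa)$ and $O(d\kappa^2\log\kappa)$.*

*(b) If $d\ge\kappa$, max-type functions have complexity $\Omega(d\kappa/\log^{3/2}\kappa)$ and $O(d\kappa\log\kappa)$.*

*(c) Linear models have complexity at least $d/4$. If $d\ge\kappa$, a deterministic algorithm for linear models that requests a full subgradient at each query point needs $\Omega(\kappa^{2/3})$ passes.*

**Convergence Analysis:** The proof of Theorem 1 rests on five lemmas. The first analyzes the centroid procedure, and applies to any linear map $B$.

**Lemma 1** *Suppose $s_t=B^*w_t+r_t$ for all $t$, where $\|B\|_F\le1$, $\|w_t\|\le W$ and $\|r_t\|\le b$. If $\tau>0$ and $K>11WR/\tau+67(bR/\tau)^2$, then $\operatorname{res}(\lambda)\le\tau$.*

*Proof.* Suppose not. By the minimax theorem there is a $y$ with $\|y\|\le R$ such that $\delta_t=\langle s_t,y_t-y\rangle>\tau$ for every $t$. In particular, no $s_t$ vanishes. A halfspace bounded by a hyperplane through the centroid of a log-concave probability measure has mass at least $1/e$ [LV07]. Hence

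$$\gamma(C_{K+1})\le(1-1/e)^K.$$

Let $N$ be the matrix with columns $n_t=s_t/\delta_t$, and let $P=\{\xi:|\langle n_t,\xi\rangle|\le1\text{ for all }t\}$. Then $y+P\subseteq C_{K+1}$. Since $P$ is symmetric, pairing $\xi$ with $-\xi$ in the Gaussian integral gives $\gamma(y+P)\ge e^{-K/10}\gamma(P)$.

Let $\nu$ be the Gaussian probability measure proportional to $e^{-2\|N^\top\xi\|^2}\gamma(d\xi)$. Then

$$\gamma(P)\ge D^{-1/2}\nu(P),\qquad D=\det\Big(I+\frac{20R^2}{K}NN^\top\Big).$$

Under $\nu$, each $\langle n_t,\xi\rangle$ has variance at most $1/4$. By Šidák's inequality [Sid67], the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\nu(P)\ge0.954^K$. Comparing the upper and lower bounds on $\gamma(C_{K+1})$ gives $\ln D\ge0.6K$.

Write $N=X+Y$, with columns $B^*w_t/\delta_t$ and $r_t/\delta_t$ respectively. The nuclear norm of $X$ satisfies $\|X\|_*\le\|B\|_FW\sqrt K/\tau$, and $\|Y\|_F^2\le Kb^2/\tau^2$. Using $NN^\top\preceq2XX^\top+2YY^\top$, concavity of $\ln\det$, and $\ln(1+z^2)\le z$ for $z\ge0$, we obtain

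$$\ln D\le\sqrt{\frac{40R^2}K}\,\|X\|_*+\frac{40R^2}K\|Y\|_F^2\le\sqrt{40}\,\frac{WR}\tau+40\Big(\frac{bR}\tau\Big)^2.$$

This contradicts the assumption on $K$. ∎

We measure dual errors in the norm $\|v\|_\eta=(\|A^*v\|^2+\eta^2\|v\|^2)^{1/2}$. Let $\Delta=BB^*-AA^*$.

**Lemma 2** *With probability at least $1-\eta^4$, all $v,v'\in\mathbb R^n$ satisfy*

$$|\langle v,\Delta v'\rangle|\le\theta\|v\|_\eta\|v'\|_\eta,\qquad \|v\|_\eta\le2\|B^*v\|+2\eta\|v\|.\tag{2}$$

*Proof.* We use the intrinsic matrix Bernstein inequality [Tro15, Theorem 7.7.1]. It states that if the $X_k$ are independent, centered and self-adjoint, with $\|X_k\|\le L$ and $\sum_kEX_k^2\preceq V$, then for $t\ge\sqrt{\|V\|}+L/3$,

$$\Pr\Big(\lambda_{\max}\Big(\sum_kX_k\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$

Let $H=(AA^*+\eta^2I)^{-1/2}$ and $z_k=HAe_{i_k}/\sqrt{\beta_{i_k}}$. Then $\|z_k\|^2\le\eta^{-2}$. The operator $P=Ez_kz_k^*=HAA^*H$ satisfies $P\preceq I$ and $\operatorname{tr}P\le\eta^{-2}$.

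The operators $X_k=(z_kz_k^*-P)/m$ sum to $H\Delta H$. We may take $L=1/(m\eta^2)$ and $V=L(P+ww^*)$, for any unit vector $w$. Then $L\le\|V\|\le2L$ and $\operatorname{tr}V/\|V\|\le1+\eta^{-2}$. Applying the inequality to $\pm X_k$ gives $\|H\Delta H\|\le\theta$ with the stated probability, once $C_0$ is large enough.

This is the first claim. It implies $(1-\theta)\|v\|_\eta^2\le\|B^*v\|^2+\eta^2\|v\|^2$, and hence the second. ∎

The next lemma is the only place where the losses need to be scalar. Sampling $k$ members of a mixture leaves an error of order $1/\sqrt k$, far larger than $\eta$. However, for logarithmic $k$, almost every entry of the error is at most half the range of slopes of the corresponding loss. Twice the error can therefore be approximated by a new mixture, and the process repeats.

**Lemma 3 (Compression)** *Let $\bar u=\sum_t\lambda_tu(x_t)$ be a finite convex combination for which all $B^*u(x_t)$ are known. With $O(m\ell/\eta)$ further calls, one can construct a linear combination $\hat u$ of $O(\ell^2)$ vectors $u(x)$ such that $\|\hat u\|_\infty\le3$ and, with probability at least $1-\ell\eta^4$,*

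$$\|B^*(\hat u-\bar u)\|\le4\eta.$$

*Proof.* For $l=0,\dots,\ell$ we construct a distribution on finitely many vectors of $\mathbb R^n$, called atoms, whose images under $B^*$ are known. Denote its mean by $\bar v_l$. At stage 0 the atoms are the $u(x_t)$, with weights $\lambda_t$. At later stages they have the form $u(z)-u(-z)$.

At each stage draw $k=\lceil8\ln(128/\eta^6)\rceil$ independent atoms, let $\hat v_l$ be their average, and put

$$r_l=2(\bar v_l-\hat v_l).$$

Then $B^*r_l$ is known and $\|r_l\|_\infty\le8$. We now fix $l<\ell$, write $r=r_l$, and construct stage $l+1$.

*The residual nearly lies in a box.* Let $\Lambda>0$ bound the norms of all points that define the atoms of stage $l$. Let $\omega_j\le2$ be the length of the smallest interval containing $\partial\phi_j(q)$ for all $|q|\le\Lambda\|a_j\|$. The $j$-th entries of the atoms lie in an interval of length $2\omega_j$. Conditionally on the past, Hoeffding's inequality gives

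$$\Pr(|r_j|>\omega_j)\le2e^{-k/8}.$$

Obtain $r'$ from $r$ by setting to zero the entries with $|r_j|>\omega_j$. Then $E\|r-r'\|^2\le128e^{-k/8}\le\eta^6$. By Markov's inequality, $\|r-r'\|\le\eta$ except with probability $\eta^4$. Assume that this holds.

*Distant queries dominate the box.* For $y\in\mathbb R^m$ put

$$z=(2\Lambda/\eta)Sy,\qquad v(y)=u(z)-u(-z).$$

Since $\langle a_j,z\rangle=(2\Lambda/\eta)(By)_j$, monotonicity of $\partial\phi_j$ gives $v_j(y)(By)_j\ge0$.

If $|(By)_j|>\eta\|a_j\|/2$, then $|\langle a_j,z\rangle|>\Lambda\|a_j\|$. So $|v_j(y)|\ge\omega_j\ge|r'_j|$, and $(v_j(y)-r'_j)(By)_j\ge0$. Otherwise, this product is at least $-\eta\|a_j\|$. We average over $j$ and use $\frac1n\sum_j\|a_j\|\le1$ and $\|r-r'\|\le\eta$ to get

$$\langle B^*(v(y)-r),y\rangle\ge-\eta-\eta\|y\|.\tag{3}$$

*Finding the next mixture.* Run the centroid procedure with $R=1$ and

$$s_t=B^*(v(y_t)-r)+\eta\,y_t/\|y_t\|,$$

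omitting the last term when $y_t=0$. Each step costs $2m$ calls. By Lemma 1 with $W=10$ and $b=\tau=\eta$, a horizon $K=O(1/\eta)$ gives

$$\sum_t\lambda_t\langle s_t,y_t\rangle+\Big\|\sum_t\lambda_ts_t\Big\|\le\eta.$$

By (3), $\langle s_t,y_t\rangle\ge-\eta$, so $\|\sum_t\lambda_ts_t\|\le2\eta$. Take the $v(y_t)$, with weights $\lambda_t$, as the atoms of stage $l+1$. Then

$$\|B^*(\bar v_{l+1}-r_l)\|\le3\eta.$$

*Summing the stages.* Let $\hat u=\sum_{l=0}^\ell2^{-l}\hat v_l$. It involves at most $k(2\ell+1)=O(\ell^2)$ points, and $\|\hat u\|_\infty\le1+2\sum_{l\ge1}2^{-l}=3$. The identities $\bar v_l=\hat v_l+r_l/2$ telescope to

$$\bar u-\hat u=\sum_{l=0}^{\ell-1}2^{-l-1}(r_l-\bar v_{l+1})+2^{-\ell-1}r_\ell.$$

Hence $\|B^*(\bar u-\hat u)\|\le3\eta+4\cdot2^{-\ell}\le4\eta$. ∎

The compressed vector need not be dual feasible. The next lemma uses it only as a reference point, so this does no harm. Fix a phase, and let $x^*$ minimize (1) for the current $\sigma$ and $c$. There is a $u^*$ with $u^*_j\in\partial\phi_j(\langle a_j,x^*\rangle)$ and $x^*=c-A^*u^*/\sigma$.

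**Lemma 4** *Assume (2). Suppose an iteration of the while loop starts with $\|\hat u\|_\infty\le3$ and $\|\hat u-u^*\|_\eta\le\rho$. Let the horizon in step 1 be the least integer exceeding $88/(\theta\rho)+1072/\theta^2$, which is $O(1/\eta)$. If the compression succeeds, the new vector $\hat u^+$ satisfies $\|\hat u^+-u^*\|_\eta\le\rho/2$.*

*Proof.* Put $e=\hat u-u^*$, $y^\circ=B^*e$ and $u_t=u(x_t)$. By (2), $\|y^\circ\|\le\sqrt{1+\theta}\,\rho\le3\rho/2$. Since $x=c-A^*\hat u/\sigma$,

$$\sigma A(x_t-x^*)=\Delta e+B(y_t-y^\circ),\qquad B^*(u_t-u^*)=s_t-(\Pi y_t-y^\circ).$$

Monotonicity of the $\partial\phi_j$ gives $\langle u_t-u^*,A(x_t-x^*)\rangle\ge0$. Since $\Pi y^\circ=y^\circ$, we also have $\langle\Pi y_t-y^\circ,y_t-y^\circ\rangle\ge\|\Pi y_t-y^\circ\|^2$. Together these yield

$$\|\Pi y_t-y^\circ\|^2\le\langle u_t-u^*,\Delta e\rangle+\langle s_t,y_t-y^\circ\rangle.\tag{4}$$

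Lemma 1 with $W=4$ and $b=R=2\rho$ gives $\operatorname{res}(\lambda)\le\theta\rho^2$. Let $\bar s=\sum_t\lambda_ts_t$. The ball of radius $\rho/2$ about $y^\circ$ lies within the ball of radius $R$ about $0$, so

$$\sum_t\lambda_t\langle s_t,y_t-y^\circ\rangle+\frac\rho2\|\bar s\|\le\theta\rho^2.$$

Let $w=\sum_t\lambda_t\Pi y_t-y^\circ$ and $X=\|\bar u-u^*\|_\eta$. Averaging (4), and using Jensen's inequality and (2), gives

$$\|w\|^2+\frac\rho2\|\bar s\|\le\theta\rho X+\theta\rho^2.$$

Now $\|w\|^2\ge\rho\|w\|/8-\theta\rho^2$ and $B^*(\bar u-u^*)=\bar s-w$. It follows that

$$\|B^*(\bar u-u^*)\|\le X/32+\rho/16.$$

As $\|\bar u-u^*\|\le2$, the second part of (2) gives $X\le X/16+\rho/8+4\eta$, and so $X\le\rho/7+5\eta$.

Finally, $\|\hat u^+-\bar u\|\le4$, so Lemma 3 and (2) give $\|\hat u^+-\bar u\|_\eta\le16\eta$. The total is at most $\rho/7+21\eta$, which is at most $\rho/2$ because $\rho\ge60\eta$. ∎

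The outer loop converts distance bounds into a bound on the objective.

**Lemma 5** *Let $g$ be any convex function whose subgradients, at all points, are within distance 2 of one another. Let $f_0=f$, $\sigma_l=2^l\sigma$ and $f_{l+1}=f_l+\frac{\sigma_l}2\|\cdot-x^l\|^2$, where each $x^l$ is within $60\eta/\sigma_l$ of the minimizer of $f_l$. Then $x^\ell$ is an $\varepsilon$-solution of (1).*

*Proof.* Evaluating $f_{l+1}$ at the minimizer of $f_l$ gives $\min f_{l+1}\le\min f_l+1800\eta^2/\sigma_l$. At distance $r$ from its minimizer, $f_\ell$ exceeds its minimum by at most $2r+\sigma_\ell r^2/2$. Since $f\le f_\ell$,

$$f(x^\ell)-\min f\le\sum_{l=0}^\ell\frac{1800\eta^2}{\sigma_l}+\frac{120\eta}{\sigma_\ell}\le\frac{3630\eta^2}\sigma\le\varepsilon.\qquad∎$$

**Proof of Theorem 1.** A phase starts with $\|\hat u-u^*\|_\eta=\|u^*\|_\eta\le2$ and has at most $\ell$ iterations. If (2) holds and every compression succeeds, Lemma 4 shows that the phase ends with

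$$\|x-x^*\|=\|A^*(\hat u-u^*)\|/\sigma\le60\eta/\sigma.$$

The update of $c$ and $\sigma$ replaces $f_l$ by $f_{l+1}$, up to an additive constant, so Lemma 5 applies. The failure probability is at most $(\ell+1)^3\eta^4\le\eta$.

Each iteration uses $O(m\ell/\eta)=O(\ell^2/\eta^3)$ calls in steps 1 and 2, and $O(d\ell^2)$ calls in step 3. There are $O(\ell^2)$ iterations in all. ∎

The theorem extends to problems without a ridge term, and to an oracle that returns only values.

**Corollary 1** *Let $g$ be a linear model.*

*(a) Let $\kappa=GR/\varepsilon\ge2$. With probability at least $0.9$, $O((d+\kappa^3)\log^5\kappa)$ calls minimize $g$ over $\{\|x\|\le R\}$ to accuracy $3\varepsilon/2$. Calls outside the ball are allowed.*

*(b) Suppose the losses are piecewise linear, with a known bound $J$ on their total number of breakpoints. For $\kappa=G/\sqrt{\sigma\varepsilon}\ge2$, an $\varepsilon$-solution of (1) can be found with probability at least $0.9$ from $O((d+\kappa^3)\log^4\kappa)$ exact values of $g$ alone.*

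*Proof.* (a) For $1\le k\le\lceil4\kappa\rceil$, let $x^{(k)}$ be the output of Algorithm 1 with $c=0$, ridge modulus $k\varepsilon/R^2$ and $\eta=1/(61\kappa)$. A successful run is an $\varepsilon$-solution of its ridge problem. If $g^*$ denotes the constrained minimum, this gives

$$g(x^{(k)})\le g^*+\varepsilon+\frac{k\varepsilon}2\big(1-\|x^{(k)}\|^2/R^2\big).$$

If $\|x^{(1)}\|\le R$, return $x^{(1)}$. For the largest $k$, strong convexity gives $\|x^{(k)}\|\le R/4+R/\sqrt{2\kappa}<R$. So otherwise bisection finds, in $O(\log\kappa)$ runs, a $k$ with $\|x^{(k)}\|>R\ge\|x^{(k+1)}\|$.

Mix these two points with the weights for which their squared norms average to $R^2$. The mixture is feasible, and averaging the two inequalities bounds its error by $3\varepsilon/2$. A union bound over the runs gives the stated probability.

(b) Draw $\zeta\sim N(0,I)$. Apply Algorithm 1 to the linear model $g(\cdot+\zeta)$ with center $c-\zeta$, taking right derivatives of the losses as the selection, and add $\zeta$ to the output. Let $Q$ be the number of calls.

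Each call has at most $2^J$ possible answers, from a set that does not depend on $\zeta$. For a fixed random seed, all queries therefore belong to a set of at most $Q2^{JQ}$ points that does not depend on $\zeta$. Except with probability $JQ2^{JQ}t$, no such point $x$ has $\langle a_j,x+\zeta\rangle$ within $t\|a_j\|$ of a breakpoint of $\phi_j$, for any $a_j\ne0$. In that case $(g(x+\zeta+te_i)-g(x+\zeta))/t$ is exactly the required partial subgradient. Choose $t$ so that the exceptional probability is at most $0.05$. ∎

**Proof of Theorem 2, Upper Bounds:** We first show that the subgradients of a coordinate smoothable $g$ are within distance $2G=2$ of one another. For $s\in\partial g(x)$ and real $t$,

$$g_\mu(x)-\mu/2+ts_i\le g_\mu(x+te_i)\le g_\mu(x)+t\,\partial_ig_\mu(x)+\frac{\beta_it^2}{2\mu}.$$

Hence $|s_i-\partial_ig_\mu(x)|\le\sqrt{\beta_i}$. The gradient of $g_\mu$ is Lipschitz with constant $\sum_i\beta_i/\mu$ [Nes12, Lemma 2], so letting $\mu\to\infty$ proves the claim.

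By Lemma 5, it suffices to solve $\ell+1$ problems of the form (1), each to distance $60\eta/\sigma$. Start from $x=c-s(c)/\sigma$, which is within $R=2/\sigma$ of $x^*$. Put $y^\circ=x^*-x$, and let $\Pi$ project onto the ball of radius $R$ about $0\in\mathbb R^d$. Run the centroid procedure with

$$s_t=s(x+y_t)+\sigma(x-c+\Pi y_t)=\big(s(x+y_t)-s^*\big)+\sigma(\Pi y_t-y^\circ),$$

where $s^*=\sigma(c-x^*)\in\partial g(x^*)$. By monotonicity, $\langle s_t,y_t-y^\circ\rangle\ge\sigma\|\Pi y_t-y^\circ\|^2$. So if $\operatorname{res}(\lambda)\le\sigma R^2/4$, the point $x+\sum_t\lambda_t\Pi y_t$ is within $R/2$ of $x^*$.

For max-type $g$, Lemma 1 applies with $B=A$, $W=2$ and $b=2\sigma R$, and the halving takes $O(1/(\sigma R))$ passes. For smoothable $g$, it applies with $W=0$ and $b=2+2\sigma R$, and the halving takes $O(1/(\sigma R)^2)$ passes. Summing over the halvings gives $O(\kappa)$ and $O(\kappa^2)$ passes per problem, respectively.

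**Proof of Theorem 2, Lower Bounds in (a) and (b):** Following [ZZQL26], take $c=0$ and

$$g(x)=\alpha\max_{j\le N}\langle v_j,x\rangle,$$

where the $v_j\sim N(0,I_d)$ are independent, $N$ is large and $N\le d/16$. The oracle uses the first maximizing index. Let $V$ have rows $v_j$, and let $M_i=\max_j|v_{ji}|$.

We have $EM_i^2=O(\ln N)$. The least singular value of $V$ is below $\sqrt d-\sqrt N-t$ with probability at most $e^{-t^2/2}$ [DS01]. So, for an absolute constant $C_1$, with probability at least $0.9$,

$$\sum_iM_i^2\le C_1d\ln N,\qquad VV^\top\succeq(d/4)I.\tag{5}$$

The function $g$ is max-type with $\beta_i=\alpha^2NM_i^2$. Log-sum-exp smoothing at temperature $\mu/(2\ln N)$ shows that it is coordinate smoothable with $\beta_i=2\alpha^2M_i^2\ln N$. We choose

$$\alpha^2=\frac{G^2}{2C_1d\ln^2N}\ \text{ in (a)},\qquad \alpha^2=\frac{G^2}{C_1dN\ln N}\ \text{ in (b)}.$$

On the event (5) we then have $\sum_i\beta_i\le G^2$, and we increase $\beta_1$ to obtain equality. Calls at the $2d$ points $\pm e_i$ reveal all the $M_i$. An algorithm that is given $\beta$ and makes $Q$ calls can thus be simulated, without $\beta$, in $T=Q+2d$ calls.

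*What the transcript reveals.* Fix the random seed, and add the maximizing indices to the transcript $\mathcal T$. Consider also a reference experiment, in which call $t$ is answered from the piece $\alpha\langle v_{J_t},\cdot\rangle$ for an independent uniform index $J_t$. In that experiment, given $\mathcal T$, the $v_j$ are independent. Each is the sum of its known projection $p_j$ onto the directions measured so far and a standard Gaussian on their orthogonal complement. The sum $\sum_j\|p_j\|^2$ consists of at most $2T$ squares of successively revealed standard normals. Hence

$$E_{\rm ref}\exp\Big(\tfrac14\sum_j\|p_j\|^2\Big)\le2^T.$$

The true experiment is the reference experiment conditioned on every $J_t$ being the first maximizer. This event has probability $N^{-T}$ given $V$, so the relative entropy of the true joint law to the reference law is $T\ln N$.

Given $\mathcal T$, the event imposes separate linear inequalities on each $v_j$. The $v_j$ therefore remain independent, and each is a Gaussian restricted to a convex set. By the Brascamp–Lieb inequality [BL76], each has covariance at most $I$.

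Let $\mu_j=E[v_j\mid\mathcal T]$. Let $D_0$ be the relative entropy between the laws of $\mathcal T$, and $D_j$ that between the conditional laws of $v_j$. The chain rule gives $D_0+E\sum_jD_j=T\ln N$. The variational formula for relative entropy gives

$$E\sum_j\|p_j\|^2\le4(D_0+T\ln2),\qquad\|\mu_j-p_j\|^2\le2D_j.$$

The vector $\mu_j-p_j$ is orthogonal to $p_j$. Conditional independence gives $E\langle\mu_j,\mu_k\rangle=E\langle v_j,v_k\rangle=0$ for $j\ne k$. Therefore $E\|\sum_j\mu_j\|^2\le4T\ln(2N)$, and every unit vector $\xi$ determined by $\mathcal T$ satisfies

$$E\Big\langle\sum_jv_j,\xi\Big\rangle^2\le4T\ln(2N)+N.\tag{6}$$

This remains true after averaging over the seed.

*What a solution requires.* On the event (5), the points $-tV^\top(VV^\top)^{-1}\mathbf 1$, $t>0$, show that $\min f\le-\alpha^2d/(8\sigma N)$. If the output $\hat x$ has direction $\xi$, bounding the maximum below by the average gives

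$$f(\hat x)\ge-\frac{\alpha^2}{2\sigma N^2}\Big\langle\sum_jv_j,\xi\Big\rangle^2.$$

Suppose $\varepsilon\le\alpha^2d/(16\sigma N)$. Success on (5) then forces $\langle\sum_jv_j,\xi\rangle^2\ge dN/8$, and this happens with probability at least $0.6$. By (6), $Q=\Omega(dN/\ln N)$.

The condition on $\varepsilon$ allows $N$ to be a small constant multiple of $\kappa^2/\ln^2\kappa$ in (a), and of $\kappa/\sqrt{\ln\kappa}$ in (b). In both cases $N\le d/16$, and the bounds follow.

**Proof of Theorem 2(c):** Take $c=0$ and $\beta_i=G^2/d$. For the first claim, let $g(x)=G\langle v,x\rangle/\sqrt d$ with $v\sim N(0,I)$. This is admissible when $\|v\|_\infty\le1$, an event of probability at least $0.68^d$.

After at most $d/4$ calls, $v$ is still a standard Gaussian on an affine subspace of dimension at least $d/2$. An $\varepsilon$-solution locates $v$ to squared distance $2d/\kappa^2$. By the lower tail bound $\Pr(\chi_k^2\le zk)\le(ez)^{k/2}$, this has probability at most $(4e/\kappa^2)^{d/4}$. Conditionally on admissibility, the success probability is thus below $1/2$ for $\kappa\ge50$.

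For the second claim we use the standard chain construction. With orthonormal $v_1,\dots,v_N$, let

$$g(x)=\nu\sum_{j=1}^N(z_{j-1}-z_j)_+,\qquad z_j=\langle v_j,x\rangle,\quad z_0=\frac\nu{\sigma N},\quad\nu=\frac G{\sqrt8N}.$$

The oracle takes slope zero at each kink. Let $x_1,\dots,x_{N-1}$ be the queries and $x_N$ the output. After seeing $x_t$, choose $v_t$ orthogonal to $x_1,\dots,x_t$ and $v_1,\dots,v_{t-1}$. The answer at $x_t$ then depends only on $v_1,\dots,v_t$.

If $d\ge4N$, an extreme point of the intersection of $[-1,1]^d$ with this orthogonal complement has at least $d/2$ entries equal to $\pm1$. Taking $v_t$ to be its normalization gives $\|v_t\|_\infty\le\sqrt{2/d}$, which makes $g$ an admissible linear model.

The output has $z_N=0$, so $f(x_N)\ge\nu z_0$. On the other hand, $f(z_0\sum_jv_j)=\nu z_0/2$. The error is therefore at least $G^2/(16\sigma N^3)$, which exceeds $\varepsilon$ when $N^3<\kappa^2/16$. ∎

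## 3 Conclusion

For ridge-regularized linear models with known feature scales and $d\ge\kappa^3$, black-box partial subgradients give an $\varepsilon$-solution in polylogarithmically many passes. For max-type and general coordinate smoothable functions, the same oracle requires about $\kappa$ and $\kappa^2$ passes.

These results concern oracle calls. Algorithm 1 computes exact centroids and queries points far from the solution, and we make no claim about its running time. The smoothing rate of [DHR13] suggests that polylogarithmically many passes should already suffice when $d\ge\kappa^2$. Whether the additive term $\kappa^3$ can be lowered to $\kappa^2$ remains open.
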